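# Exact Asymptotics of Proximal Alternating Linearized Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded sequences generated by the proximal alternating linearized minimization (PALM) algorithm are known to converge on semi-algebraic problems. We determine how they converge. For two blocks, a $C^2$ coupling and arbitrary lower semicontinuous semi-algebraic terms, the error either decays faster than every geometric sequence, or equals $\tau^k(\bar w+o(1))$ or $k^{-\alpha}(\bar w+o(1))$, with $\bar w\neq0$ and $\alpha$ rational. This gives a discrete and nonsmooth form of Thom's gradient conjecture, together with exact rates. The statement fails for $C^{1,1}$ couplings. For $p$ blocks, it holds exactly when the coupling graph is consistently ordered. As an application, we prove that PALM for sparse nonnegative matrix factorization either follows an exact power law or fixes the supports of both factors after finitely many steps. No strict complementarity or second-order condition is assumed.

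**Key words:** Alternating minimization, gradient conjecture, Kurdyka-Łojasiewicz property, exact convergence rate, consistent ordering, support identification, sparse nonnegative matrix factorization.

**Mathematics Subject Classification (2020):** 90C26, 90C30, 65K05, 14P10, 49J52.

## 1 Introduction

Consider the nonconvex and nonsmooth problem

$$(M)\qquad \text{minimize}\quad \Psi(x,y):=f(x)+g(y)+H(x,y).$$

The PALM algorithm of Bolte, Sabach and Teboulle [3] takes a proximal gradient step in $x$, then one in $y$. Each step size depends on the current value of the other block. When the data are semi-algebraic, every bounded PALM sequence $z^k=(x^k,y^k)$ converges to a critical point $z^*$. Following [1], the Kurdyka-Łojasiewicz (KL) exponent also gives a geometric or polynomial upper bound on $\|z^k-z^*\|$.

These bounds leave the actual behavior of a run undetermined. Does the error have a definite order? Do the iterates arrive from a definite direction, or can they spiral? Under sparsity constraints, does the algorithm ever settle on a support?

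For gradient curves of analytic functions, the question of direction is Thom's gradient conjecture. Kurdyka, Mostowski and Parusiński [10] proved it more than thirty years after Łojasiewicz established convergence. Later work gives exact rates for evolution equations [4], versions at infinity [7] and, very recently, non-oscillation [13, 14]. These results concern continuous time and differentiable potentials. For proximal algorithms, the results on identification and trajectories that we know of assume partial smoothness and a nondegeneracy condition at the limit [8, 11, 15]. The convergence theorem of [3] needs neither.

PALM presents a further obstacle. A Gauss-Seidel sweep is not symmetric, and with three blocks it can spiral on a strongly convex quadratic. The descent and subgradient estimates of [3] hold for any number of blocks, so they cannot by themselves yield a limiting direction.

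Our contributions are as follows. First, for two blocks and $H$ of class $C^2$, we show that a sequence which does not converge superlinearly satisfies

$$z^k-z^*=\rho_k\,(\bar w+o(1)),\qquad \bar w\ne0,\qquad \rho_k=\tau^k\ \text{ or }\ \rho_k=k^{-\alpha}.$$

The rescaled errors even have finite length. The functions $f$ and $g$ may be discontinuous, and the step sizes may depend on the iterates.

Secondly, we locate the limits of this statement. It is false for $C^{1,1}$ couplings. For $p$ blocks, it holds for all data with a given coupling graph if and only if that graph is consistently ordered, a notion introduced by Young [17] for linear systems.

Thirdly, we study the sparse nonnegative matrix factorization (NMF) algorithm of [3]. Outside the power-law regime, its supports are eventually constant, however degenerate the limit is.

Two questions remain open: the existence of a direction in the superlinear case, and stabilization of the supports in the power-law case.

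**Outline of the paper.** Section 2 fixes the setting and states the geometric tools. Section 3 proves the main theorem and treats $p$ blocks. Section 4 concerns matrix factorization. The Appendix proves the geometric lemmas.

## 2 The Setting and Preliminary Facts

We write $a_k\lesssim b_k$ if $a_k\le Kb_k$ for some constant $K$ and all large $k$, and $a_k\asymp b_k$ if also $b_k\lesssim a_k$. The constants $K>0$, $\kappa>0$ and $q\in(0,1)$ may change between arguments. All subgradients are Fréchet subgradients, and $\widehat\partial$ denotes the corresponding subdifferential.

### 2.1 The Scheme and Standing Assumptions

In view of Section 3.7, we allow matrix-valued step parameters:

$$\begin{aligned}
x^{k+1}&\in\operatorname{argmin}_x\Big\{f(x)+\langle\nabla_xH(x^k,y^k),x-x^k\rangle+\tfrac12\langle C_1(y^k)(x-x^k),x-x^k\rangle\Big\},\\
y^{k+1}&\in\operatorname{argmin}_y\Big\{g(y)+\langle\nabla_yH(x^{k+1},y^k),y-y^k\rangle+\tfrac12\langle C_2(x^{k+1})(y-y^k),y-y^k\rangle\Big\}.
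\end{aligned}\tag{2.1}$$

Ties may be broken arbitrarily.

**Assumption A.** (i) $f$ and $g$ are proper, lower semicontinuous and semi-algebraic.

(ii) $H$ is semi-algebraic and of class $C^2$.

(iii) $C_1$ and $C_2$ are continuous semi-algebraic maps into the symmetric matrices.

**Assumption B.** The sequence converges to $z^*=(x^*,y^*)$, and the matrices
$$S:=C_1(y^*)-\nabla^2_{xx}H(z^*),\qquad T:=C_2(x^*)-\nabla^2_{yy}H(z^*)$$
are positive definite.

**Remark 2.1.** PALM is the case $C_i=\gamma_iL_iI$, where $\gamma_i>1$ and $L_1(y)$, $L_2(x)$ are Lipschitz moduli of the partial gradients. Suppose that these moduli are positive, that Assumption A holds, and that $f,g,\Psi$ are bounded below. Then every bounded sequence converges by [3, Theorem 3.1]. Thus, for PALM, Assumption B amounts to boundedness.

### 2.2 A Normal Form

Let $k\to\infty$ in the inequality expressing the minimality of $x^{k+1}$. For every $x$ we get
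$$\limsup_k f(x^k)\le f(x)+\langle\nabla_xH(z^*),x-x^*\rangle+K\|x-x^*\|^2.$$
By lower semicontinuity, $f(x^*)$ is finite and $f(x^k)\to f(x^*)$. The same holds for $g$.

Translate $z^*$ to the origin, move the linear part of $H$ into $f$ and $g$, subtract constants, and change coordinates linearly in each block. We may then assume
$$f(0)=g(0)=H(0)=0,\qquad\nabla H(0)=0,\qquad S=I,\quad T=I.$$
Write $\Psi=F+G+J$, where $F=f+H(\cdot,0)$ and $G=g+H(0,\cdot)$, and put $B=\nabla^2_{xy}H(0)$. Continuous semi-algebraic maps are locally Hölder. Hence, near the origin,

$$\begin{gathered}F(x)\ge-K\|x\|^2,\qquad G(y)\ge-K\|y\|^2,\\ J(z)=\langle x,By\rangle+O(\|z\|^{2+\kappa}),\qquad\nabla^2_{yy}J(z)=O(\|z\|^\kappa).\end{gathered}\tag{2.2}$$

By Taylor's formula, (2.1) becomes

$$\begin{aligned}
x^{k+1}&\in\operatorname{argmin}_x\big\{F(x)+J(x,y^k)+\tfrac12\|x-x^k\|^2+R_k(x)\big\},\\
y^{k+1}&\in\operatorname{argmin}_y\big\{G(y)+J(x^{k+1},y)+\tfrac12\|y-y^k\|^2+R'_k(y)\big\}.
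\end{aligned}\tag{2.3}$$

The remainders and their gradients vanish at $x^k$ and $y^k$, respectively. Their Hessians are $O(\varrho^\kappa)$ when $z^k$, $z^{k+1}$ and the argument have norm at most $\varrho\le1$.

Set $r_k=\|z^k\|$, $\Delta_k=\|z^{k+1}-z^k\|$ and $\psi_k=\Psi(z^k)$. Then $\psi_k\to0$. Comparison with $x^k,y^k$ in (2.3) and Fermat's rule give, for large $k$,

$$\psi_k-\psi_{k+1}\ge\tfrac14\Delta_k^2,\qquad\operatorname{dist}\big(0,\widehat\partial\Psi(z^{k+1})\big)\lesssim\Delta_k.\tag{2.4}$$

### 2.3 Tools from Semi-algebraic Geometry

The next three lemmas are proved in the Appendix. The first two rest on the talweg method of [5, 9]. The second is a nonsmooth form of the Bochnak-Łojasiewicz inequality and of the characteristic exponents in [10]. The third is an elementary relative of the results on moving sets in [6].

**Lemma 2.1** (KL inequality for a family). *Let $\varphi_s$, $0<s<1$, be a semi-algebraic family of extended-valued functions whose domains lie in a fixed ball, and let $p\in\mathbb R$. There are $\theta\in[1/2,1)$ and $\kappa,e_0>0$ such that*
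$$|\varphi_s(w)-p|^\theta\le\|\xi\|+s^\kappa\quad\text{whenever }\ \xi\in\widehat\partial\varphi_s(w)\ \text{ and }\ |\varphi_s(w)-p|\le e_0.$$

For a constant family, letting $s\to0$ gives the usual Łojasiewicz inequality.

**Lemma 2.2** (Characteristic exponents). *Consider pairs $(z,\xi)$ with $z\ne0$, $\Psi(z)>0$, $\xi\in\widehat\partial\Psi(z)$ and $\|z\|+\Psi(z)$ sufficiently small.*

(i) *There is $K$ such that $\Psi(z)\le K\|z\|\|\xi\|$.*

(ii) *For each $\varepsilon>0$ there are $K$ and a finite set $L\subset\mathbb Q$ such that $\Psi(z)\ge\varepsilon\|z\|\|\xi\|$ implies $|\log(\Psi(z)/\|z\|^l)|\le K$ for some $l\in L$.*

**Lemma 2.3** (Moving sets). *Let $\Sigma_t$, $t\ge t_0$, be a semi-algebraic family of nonempty compact subsets of a fixed ball. For some $\kappa>0$,*
$$\max_{x\in\Sigma_t}\operatorname{dist}(x,\Sigma_{t+1})=O(t^{-1-\kappa}).$$

## 3 Asymptotic Analysis of PALM

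### 3.1 An Informal Description of the Proof

Put
$$\tau:=\limsup_{k\to\infty}r_k^{1/k}\in[0,1].$$
When $\tau>0$, the proof has three steps.

(i) **Find the scale.** We take $\rho(t)=\tau^t$ if $\tau<1$. If $\tau=1$, we show that $r_k\asymp k^{-\alpha}$ and take $\rho(t)=t^{-\alpha}$.

(ii) **Recover descent after rescaling.** We divide $x^k$ by $\rho(k)$ and $y^k$ by $\rho(k+\frac12)$. The half-step shift, which goes back to the linear theory [17], makes both blocks decrease a common function. The block structure is used only here.

(iii) **Use the KL property again.** We prove that the rescaled sequence has finite length and a nonzero limit.

### 3.2 The Exact Order of Sublinear Convergence

**Proposition 3.1** (Exact order). *If $\tau=1$, there is a rational $\alpha>0$ such that $r_k\asymp k^{-\alpha}$ and $\psi_k\asymp k^{-2\alpha-1}$.*

*Proof.* The sequence is not eventually constant, so $\psi_k>0$ and $r_k>0$ for large $k$. The Łojasiewicz inequality gives $\psi_{k+1}^\theta\lesssim\Delta_k$. As in [3], concavity and (2.4) then give
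$$2\Delta_{k+1}\le\Delta_k+K(\psi_{k+1}^{1-\theta}-\psi_{k+2}^{1-\theta}).$$
Summing and using $\Delta_k\le2\sqrt{\psi_k}$, we obtain $r_k\lesssim\psi_k^{1-\theta}$. Put $\Lambda=1/(1-\theta)\ge2$. Together with Lemma 2.2(i), we have

$$r_k^\Lambda\lesssim\psi_k,\qquad\psi_{k+1}\lesssim r_{k+1}\Delta_k.\tag{3.1}$$

Let $h_k(l)=\log(\psi_k/r_k^l)$, $d_k=\log(\psi_k/\psi_{k+1})$ and $s_k=\Delta_k/r_{k+1}$. Call step $k$ *short* if $r_{k+1}\Delta_k\le16\Lambda\psi_{k+1}$, and *long* otherwise. Lemma 2.2(ii) provides $K$ and $L$ such that, after each short step of large index,

$$|h_{k+1}(l)|\le K\quad\text{for some }l\in L.\tag{3.2}$$

Choose $K'\ge K+2$ so large that $h_k(2)\le-K'$ implies $s_k\le1/(4\Lambda)$. If such a step is long, (2.4) gives $d_k\ge\log(1+4\Lambda s_k)\ge2\Lambda s_k$. Thus, when $h_k(2)\le-K'$ and $2\le l\le\Lambda$,

$$h_{k+1}(l)-h_k(l)\le\Lambda s_k-d_k\le\begin{cases}1,&\text{in all cases},\\-d_k/2,&\text{if the step is long}.\end{cases}\tag{3.3}$$

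*Step 1: $h_k(2)\le-K'$ for all large $k$.* Suppose that $h_k(2)>-K'$ for all large $k$. Then (3.1) gives $\psi_{k+1}\lesssim\Delta_k^2\lesssim\psi_k-\psi_{k+1}$, which forces $\tau<1$. So the claimed inequality holds at arbitrarily large indices.

Long steps preserve it. After a short step we have $h_{k+1}(2)<-K$, so the exponent in (3.2) exceeds $2$. Therefore $h_{k+1}(2)\le K+(l-2)\log r_{k+1}\le-K'$.

*Step 2: $\psi_k\asymp r_k^l$ for one $l>2$.* There are infinitely many short steps. Otherwise (3.3) and $\sum d_k=\infty$ would give $h_k(\Lambda)\to-\infty$, contradicting (3.1).

Let $l$ be the largest element of $L$ with $|h_k(l)|\le K$ infinitely often. By Step 1 and (3.1), $2<l\le\Lambda$. After a short step of large index, (3.2) holds with $l$ or with a smaller exponent. Hence either $|h_{k+1}(l)|\le K$ or $h_{k+1}(l)>K+1$.

By (3.3), the inequality $h_k(l)\le K$ therefore persists once it holds at a large index. Following the sequence from any large $k$ through its next short step also shows that $h_k(l)\ge-K-1$.

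*Step 3: the rate.* Put $\nu=1-2/l$ and $n_k=\psi_k^{-\nu}$. This sequence is nondecreasing, and $n_{k+1}\asymp n_k$ because $r_{k+1}\asymp r_k$. By (2.4) and (3.1), $\psi_k-\psi_{k+1}\gtrsim\psi_k^{1+\nu}$. Hence $n_{k+1}-n_k\gtrsim1$ and $n_k\gtrsim k$.

On short steps, $s_j\lesssim1/n_j$. Summing (3.3) and using the boundedness of $h_j(l)$ gives
$$\log(n_m/n_k)\lesssim1+(m-k)/n_k\qquad(m\ge k).$$
If $m$ is large and $n_m\ge m$, let $k\le m$ be the first index in the tail under consideration with $n_k\ge m$. Then $n_k\asymp m$, and the last inequality gives $n_m\lesssim m$. Thus $n_k\asymp k$, which is the assertion with $\alpha=1/(l-2)$. □

### 3.3 Descent in Rescaled Variables

Let $\rho(t)=\tau^t$ with $0<\tau<1$, or $\rho(t)=t^{-\alpha}$ with $\alpha>0$. For a given $k$, abbreviate
$$a=\rho(k),\quad b=\rho(k+\tfrac12),\quad a'=\rho(k+1),\quad b'=\rho(k+\tfrac32),\quad\lambda_k=|1-a'/a|.$$
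Define $w^k=(u^k,v^k)=(x^k/a,\,y^k/b)$ and $W_k(u,v)=F_k(u)+G_k(v)+J_k(u,v)$, where
$$F_k(u)=\frac{F(a'u)}{a'b}-\frac{a-a'}{2b}\|u\|^2,\qquad G_k(v)=\frac{G(b'v)}{a'b'}-\frac{b-b'}{2a'}\|v\|^2,\qquad J_k(u,v)=\frac{J(a'u,bv)}{a'b}.$$

**Lemma 3.1** (Rescaled descent). *There is $K$ with the following property. If $k$ is large, $M\ge\max\{\|w^k\|,\|w^{k+1}\|\}$ and $Ma$ is sufficiently small, then for all $\|w\|\le M$,*

$$W_k(w^{k+1})+\tfrac14\|w^{k+1}-w^k\|^2\le W_k(w)+K\|w-w^k\|^2+K\lambda_k^2M^2(Ma)^\kappa.\tag{3.4}$$

*Proof.* In (2.3), substitute $x=a'u$ and $y=b'v$, and divide the two objectives by $a'b$ and $a'b'$. Use the identity
$$\|a'u-au^k\|^2=aa'\|u-u^k\|^2-a'(a-a')\|u\|^2+\text{const}$$
and its analogue for $v$. We find that $u^{k+1}$ and $v^{k+1}$ minimize, respectively,
$$F_k(u)+J_k(u,v^k)+\frac a{2b}\|u-u^k\|^2+E_1(u),\qquad G_k(v)+J_k(u^{k+1},v)+\frac b{2a'}\|v-v^k\|^2+E_2(v).$$

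Here $E_1$ is the rescaled $R_k$. The term $E_2$ is the rescaled $R'_k$ plus $J(a'u^{k+1},b'v)/(a'b')-J_k(u^{k+1},v)$. By (2.2), the gradient of this difference is
$$\frac1{a'}\big[\nabla_yJ(a'u^{k+1},b'v)-\nabla_yJ(a'u^{k+1},bv)\big]=O\big(\lambda_kM(Ma)^\kappa\big).$$
After subtracting a constant from $E_2$, we therefore have
$$|E_1(u)|+|E_2(v)|\lesssim(Ma)^\kappa\big(\|w-w^k\|^2+\lambda_k^2M^2\big)\qquad(\|w\|\le M).$$

Compare $u^{k+1}$ with $u$ and $v^{k+1}$ with $v$, and add the two inequalities. The coupling terms not contained in $W_k(w)-W_k(w^{k+1})$ are
$$J_k(u,v^k)+J_k(u^{k+1},v)-J_k(u^{k+1},v^k)-J_k(u,v).$$
The mixed second derivative of $J_k$ is bounded, so this expression is $O(\|u-u^{k+1}\|\|v-v^k\|)$. It is thus at most $\frac18\|w^{k+1}-w^k\|^2+K\|w-w^k\|^2$. Both proximal coefficients are bounded and at least $\frac12$, and (3.4) follows. □

### 3.4 The Power Regime

**Lemma 3.2** (Finite length after rescaling). *Let $\varphi_t$ be a semi-algebraic family of lower semicontinuous functions from a closed ball to $(-\infty,+\infty]$. Let $w^k$ lie in this ball, with $\varphi_k(w^{k+1})$ bounded. Suppose that, for large $k$ and all $w$ in the ball,*
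$$\varphi_k(w^{k+1})+\tfrac k4\|w^{k+1}-w^k\|^2\le\varphi_k(w)+Kk\|w-w^k\|^2+Kk^{-1-\kappa}.$$
*Then $\sum_k\|w^{k+1}-w^k\|<\infty$.*

*Proof.* Extend $\varphi_t$ by $+\infty$. Put $p_k=\varphi_{k-1}(w^k)$, and let $N$ bound $|p_k|$. The compact sets
$$\Sigma_t=\{(w,e):\ \varphi_t(w)\le e,\ |e|\le N\}$$
are nonempty for large integers $t$, hence for all large $t$. Apply Lemma 2.3 to $(w^k,p_k)\in\Sigma_{k-1}$. After decreasing $\kappa$, we find $\tilde w$ with
$$\|\tilde w-w^k\|\lesssim k^{-1-\kappa},\qquad\varphi_k(\tilde w)\le p_k+O(k^{-1-\kappa}).$$

Let $\hat w^k$ minimize $\varphi_k+2Kk\|\cdot-w^k\|^2$, and put $\delta_k=\|\hat w^k-w^k\|$. Using the hypothesis at $\hat w^k$ and then comparing with $\tilde w$, we get

$$\begin{aligned}p_{k+1}+\tfrac k4\|w^{k+1}-w^k\|^2+Kk\delta_k^2-O(k^{-1-\kappa})&\le\varphi_k(\hat w^k)+2Kk\delta_k^2\\&\le p_k+O(k^{-1-\kappa}).\end{aligned}\tag{3.5}$$

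In particular, $p_k$ converges to some $p$. Apply Lemma 2.1 at $p$ with $s=1/t$, decreasing $\kappa$ again if necessary. Set $e_k=p_k-p+k^{-\kappa/2}$ and $D_k=e_k-e_{k+1}$. By (3.5),
$$D_k\gtrsim k\|w^{k+1}-w^k\|^2+k\delta_k^2+k^{-1-\kappa/2},\qquad|\varphi_k(\hat w^k)-p_k|\lesssim D_k.$$

Thus $e_k$ eventually decreases to $0$. The function $\varphi_k$ has a subgradient of norm $4Kk\delta_k$ at $\hat w^k$. Since $\theta\ge1/2$, Lemma 2.1 gives
$$e_k^\theta\lesssim k\delta_k+k^{-\kappa}+D_k^\theta+k^{-\kappa\theta/2}\lesssim\sqrt{kD_k}.$$
Consequently,
$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\gtrsim D_k/e_k^\theta\gtrsim\sqrt{D_k/k}\gtrsim\|w^{k+1}-w^k\|,$$
and summation completes the proof. □

**Proposition 3.2.** *If $\tau=1$, the sequence $k^\alpha z^k$ has finite length and a nonzero limit.*

*Proof.* Take $\rho(t)=t^{-\alpha}$. By Proposition 3.1, $\|w^k\|\asymp1$, and $\lambda_k\asymp1/k$. As $\alpha$ is rational, the family $\varphi_t=tW_t$ is semi-algebraic. Lemma 3.1 with a fixed $M$ gives the inequality required in Lemma 3.2.

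By (2.2) and $\psi_k\lesssim r_k^2$, both $F(x^k)$ and $G(y^k)$ are $O(r_k^2)$. Also $b/b'=1+O(1/k)$ and $\nabla J(z)=O(\|z\|)$. Hence
$$W_k(w^{k+1})=\frac{\psi_{k+1}}{a'b}+O(1/k)=O(1/k).$$
Lemma 3.2 shows that $w^k$ has finite length. Finally, $k^\alpha z^k=(u^k,(b/a)v^k)$, and $b/a$ tends monotonically to $1$. □

### 3.5 The Geometric Regime

Here the rescaled sequence is not known in advance to be bounded or to stay away from zero. Homogeneity will supply both facts.

**Proposition 3.3.** *If $0<\tau<1$, the sequence $\tau^{-k}z^k$ has finite length and a nonzero limit.*

*Proof.* Take $\rho(t)=\tau^t$ and $\mu=\sqrt\tau$. Put $s_k=\|w^k\|$ and $M_k=16(1+s_k+s_{k+1})$. Then $\limsup s_k^{1/k}=1$, so $M_k^2(M_ka)^\kappa$ decays geometrically.

*Step 1: a homogeneous model.* By (2.2), $W_k(w)=a^{-2}W(aw)+O(q^k)$ for $\|w\|\le M_k$, where
$$W(u,v)=\mu^{-3}F(\mu^2u)+\mu^{-5}G(\mu^3v)+\langle u,Bv\rangle-\frac{1-\tau}{2\mu}\|(u,v)\|^2.$$
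Enlarge the constant $K$ of (3.4) so that $W\ge-K\|\cdot\|^2$ on the unit ball, and define
$$E(w)=\min_{\|w'\|\le1}\big\{W(w')+2K\|w'-w\|^2\big\}.$$

Comparison with $w'=0$ shows that minimizers satisfy $\|w'\|\le4\|w\|$. Moreover $|E(w)|\le2K\|w\|^2$, and $E$ is $O(\varrho)$-Lipschitz on the ball of radius $\varrho$. The semi-algebraic family $\varrho^{-2}E(\varrho\,\cdot)$ is thus bounded and equi-Lipschitz on each ball. As $\varrho\downarrow0$, it converges pointwise by the monotonicity theorem, and hence locally uniformly.

The limit $E_0$ is continuous, semi-algebraic and positively homogeneous of degree two. The uniform error on the unit ball is semi-algebraic in $\varrho$, so $E(w)=E_0(w)+O(\|w\|^{2+\kappa})$.

Given $\|w\|\le M_k/4$, apply (3.4) at the point $w'$ for which $aw'$ attains the minimum defining $E(aw)$. Since $E\le W$ on the unit ball, we obtain

$$E_0(w^{k+1})+\tfrac14\|w^{k+1}-w^k\|^2\le E_0(w)+2K\|w-w^k\|^2+q^k.\tag{3.6}$$

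For some $\theta\in[1/2,1)$ we also have

$$|E_0(w)|^\theta\le K'\|\xi\|\|w\|^{2\theta-1}\qquad(\xi\in\widehat\partial E_0(w)).\tag{3.7}$$

Indeed, on the unit sphere this follows from Lemma 2.1 when $|E_0(w)|$ is small, and from Euler's identity $\langle\xi,w\rangle=2E_0(w)$ otherwise. It extends by homogeneity.

*Step 2: a length estimate.* Let $\hat w^k$ minimize $E_0+4K\|\cdot-w^k\|^2$, and put $\delta_k=\|\hat w^k-w^k\|$. As above, $\|\hat w^k\|\le4s_k$. By (3.6),
$$E_0(w^{k+1})+\tfrac14\|w^{k+1}-w^k\|^2+2K\delta_k^2-q^k\le E_0(\hat w^k)+4K\delta_k^2\le E_0(w^k).$$
Set $e_k=E_0(w^k)+2q^k/(1-q)$ and $D_k=e_k-e_{k+1}$. Then
$$D_k\ge\tfrac14\|w^{k+1}-w^k\|^2+2K\delta_k^2+q^k,\qquad|E_0(\hat w^k)-e_k|\lesssim D_k.$$
With $m_k=\max\{|e_k|,|e_{k+1}|\}$, inequality (3.7) at $\hat w^k$ yields

$$m_k^\theta\lesssim\sqrt{D_k}\,\big(s_k+\sqrt{D_k}\big)^{2\theta-1}.\tag{3.8}$$

Let $\chi(e)=\operatorname{sign}(e)|e|^{1-\theta}$. We have $\chi(e_k)-\chi(e_{k+1})\ge(1-\theta)D_km_k^{-\theta}$ and $|s_{k+1}-s_k|\le2\sqrt{D_k}$. Therefore

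$$\big|s_{k+1}^{2-2\theta}-s_k^{2-2\theta}\big|\lesssim\sqrt{D_k}\,\big(s_k+\sqrt{D_k}\big)^{1-2\theta}\lesssim\chi(e_k)-\chi(e_{k+1}).\tag{3.9}$$

*Step 3: conclusion.* Since $D_k\le2m_k$, (3.8) shows that $s_k^2\lesssim|e_k|$ implies $|e_k|\lesssim D_k$.

Suppose that $e_k$ is eventually negative. Then $|e_k|$ increases, and summing (3.9) gives $s_k^2\lesssim|e_k|$. Hence $|e_k|$ grows geometrically. This contradicts $|e_k|\lesssim1+s_k^2$.

Thus $e_k>0$ for large $k$, and (3.9) shows that $s_k$ converges. If the limit were zero, summing (3.9) from $k$ to infinity would give $s_k^2\lesssim e_k$. Then $e_k$ and $s_k$ would decay geometrically, contradicting $\limsup s_k^{1/k}=1$.

The limit is therefore positive, and (3.9) gives $\sum\sqrt{D_k}<\infty$. It remains to note that $\tau^{-k}z^k=(u^k,\mu v^k)$. □

### 3.6 The Main Theorem

We now return to the original coordinates.

**Theorem 3.1** (Exact asymptotics of PALM). *Under Assumptions A and B, exactly one of the following holds.*

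(i) *$\|z^k-z^*\|^{1/k}\to0$.*

(ii) *For some $\tau\in(0,1)$, the sequence $\tau^{-k}(z^k-z^*)$ has finite length and a nonzero limit.*

(iii) *For some rational $\alpha>0$, the sequence $k^\alpha(z^k-z^*)$ has finite length and a nonzero limit.*

*In cases* (ii) *and* (iii), *the secants $(z^k-z^*)/\|z^k-z^*\|$ are defined for large $k$, have finite length and converge.*

*Proof.* The alternatives are invariant under the changes of coordinates in Section 2.2. They correspond to $\tau=0$, Proposition 3.3 and Proposition 3.2. The last assertion follows because $w\mapsto w/\|w\|$ is Lipschitz near a nonzero vector. □

**Remark 3.1.** The iterates determine the error asymptotically. In case (ii), $\Delta_{k+1}/\Delta_k\to\tau$ and $\|z^k-z^*\|\sim\Delta_k/(1-\tau)$. In case (iii),
$$\frac{\|z^{4k}-z^{2k}\|}{\|z^{2k}-z^k\|}\to2^{-\alpha},\qquad\|z^k-z^*\|\sim\frac{\|z^{2k}-z^k\|}{1-2^{-\alpha}}.$$

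**Example 3.1** (A Lipschitz gradient is not enough). Let $x=(s,\xi)$, $y=(t,\eta)$ and $f=g=0$. Choose a $C^2$ piecewise polynomial $h$ equal to $-1$ on $(-\infty,0.43]$ and to $1$ on $[0.47,\infty)$. Set $H(0)=0$ and
$$H(z)=\tfrac12\|z\|^2+\varepsilon\,h\big(st/\|z\|^2\big)\,\xi\eta.$$
For small $\varepsilon>0$, this function is semi-algebraic and strongly convex, with a $\frac32$-Lipschitz gradient. Take $C_1=C_2=2I$ and $s^0=t^0=1$.

As long as $(X_k,Y_k)=2^k(\xi^k,\eta^k)$ is small, the factor $h$ equals $1$ near $(x^k,y^k)$ and $-1$ near $(x^{k+1},y^k)$. Hence $s^k=t^k=2^{-k}$ and
$$X_{k+1}=X_k-\varepsilon Y_k,\qquad Y_{k+1}=Y_k+\tfrac\varepsilon2X_{k+1}.$$
This linear map has determinant $1$ and trace $2-\varepsilon^2/2$. A small nonzero initial vector therefore rotates forever on a small ellipse. The sequence $z^k$ converges, but its secants do not.

### 3.7 The Case of $p$ Blocks

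Consider cyclic PALM for $\sum_{i=1}^pf_i(x_i)+H(x_1,\dots,x_p)$, as in [3, Section 3.6]. Let $\mathcal G$ be a graph on $\{1,\dots,p\}$. We call the data *$\mathcal G$-coupled* if the following conditions hold:

- The $f_i$ and $H$ are as in Assumption A.
- $\nabla^2_{ij}H\equiv0$ whenever $i\ne j$ are not adjacent.
- Each modulus $L_i$ is a positive, continuous and semi-algebraic function of the blocks adjacent to $i$.

Following [17], $\mathcal G$ is *consistently ordered* if there are integers $n_i$ with $n_j=n_i+1$ for every edge $\{i,j\}$ with $i<j$. Every forest has this property, and a triangle does not.

**Theorem 3.2** (Characterization of the block structures). *If $\mathcal G$ is consistently ordered, the conclusion of Theorem 3.1 holds for every convergent PALM sequence with $\mathcal G$-coupled data. Otherwise it fails for some $\mathcal G$-coupled strongly convex quadratic, with scalar blocks, $f_i=0$ and constant steps.*

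*Proof.* Suppose that the $n_i$ exist, and assign the time $2k+n_i$ to $x_i^k$. The update of a block at time $t$ uses its own value at time $t-2$ and the values of its neighbors at time $t-1$.

Group the blocks according to the parity of $n_i$. No edge lies inside a group. The reindexed sequence therefore satisfies (2.1) with block diagonal $C_1,C_2$, and Assumptions A and B hold. The conclusion survives the fixed index shifts in each block, since $\rho(k+j)/\rho(k)$ converges monotonically to a positive number.

If the $n_i$ do not exist, there is a simple cycle $i_0,\dots,i_N=i_0$, $N\ge3$, with
$$\nu:=\sum_{j=0}^{N-1}\sigma_j\ne0,\qquad\sigma_j=\operatorname{sign}(i_{j+1}-i_j).$$
Take $H=\frac12\sum_ix_i^2+\varepsilon\sum_jx_{i_j}x_{i_{j+1}}$ and step sizes $1/2$. The linear iteration has a solution $\lambda^ku$ exactly when
$$(2\lambda-1)u_i=-\varepsilon\sqrt\lambda\sum_j\lambda^{-\operatorname{sign}(j-i)/2}u_j\quad\text{for all }i,$$
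where $j$ runs over the neighbors of $i$ on the cycle.

For complex $\lambda$ near $1/2$, put $\omega=e^{2\pi\mathrm i/N}\lambda^{-\nu/(2N)}$. Define $u_{i_0}=1$, $u_{i_{j+1}}=\omega\lambda^{\sigma_j/2}u_{i_j}$, and $u_i=0$ off the cycle. This is consistent because $\omega^N\lambda^{\nu/2}=1$. The equations reduce to
$$2\lambda-1=-\varepsilon\sqrt\lambda\,(\omega+\omega^{-1}).$$

At $\lambda=1/2$ we have $|\omega|\ne1$ and $\omega\notin\mathbb R$, so $\omega+\omega^{-1}\notin\mathbb R$. By the implicit function theorem, there is a nonreal eigenvalue near $1/2$ for small $\varepsilon>0$. Nonzero orbits in its real invariant plane have $\tau=|\lambda|\in(0,1)$. Their secants cannot converge, because a limit would be a real eigenvector in that plane. □

## 4 An Application to Sparse Matrix Factorization

Let
$$\mathcal K_1=\{x\ge0:\ \|x\|_0\le s_1\},\qquad\mathcal K_2=\{y\ge0:\ \|y\|_0\le s_2\},$$
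where $\|\cdot\|_0$ counts nonzero entries. With the indicator functions of these sets as $f$ and $g$, PALM reads

$$x^{k+1}\in P_{\mathcal K_1}\big(U(x^k,y^k)\big),\qquad y^{k+1}\in P_{\mathcal K_2}\big(V(x^{k+1},y^k)\big).\tag{4.1}$$

Here $P$ denotes projection, $U=x-\nabla_xH/c(y)$ and $V=y-\nabla_yH/d(x)$. The projection onto $\mathcal K_i$ keeps up to $s_i$ of the largest positive entries and sets the others to zero [3, Proposition 4.1].

Theorem 3.1 does not control coordinates that vanish in both the limit point and the limiting direction. To handle them we expand the sequence to all orders. Each order is governed by a quadratic problem on a cone, with a polynomial forcing term.

### 4.1 A Forced Quadratic Model

Let $\mathcal C=\mathcal C_1\times\mathcal C_2$ be a finite union of convex polyhedral cones, with indicator function $\delta_{\mathcal C}$. For a quadratic form $Q$, write
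$$\Theta_\pi=Q+\delta_{\mathcal C}+\langle\pi,\cdot\rangle.$$
The following error bound is of a classical type; see [12, 16].

**Lemma 4.1.** *For each $\pi$ there are a finite set $\Omega\subset\mathbb R$ and $\eta,K>0$ with the following property. If $\xi\in\widehat\partial\Theta_\pi(w)$ and $\|\xi\|\le\eta$, then for some $\omega\in\Omega$,*
$$|\Theta_\pi(w)-\omega|\le K\|\xi\|^2,\qquad|\langle\pi,w\rangle-2\omega|\le K\|\xi\|.$$
*If $\pi=0$, one may take $\Omega=\{0\}$ and $\eta=\infty$.*

*Proof.* The point $w$ belongs to one of the convex cones, say $\mathcal C'$, and $\xi\in\nabla Q(w)+\pi+N_{\mathcal C'}(w)$. A multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz [16]. Hence, for small $\xi$, there is $\bar w$ with
$$0\in\nabla Q(\bar w)+\pi+N_{\mathcal C'}(\bar w),\qquad\|w-\bar w\|\le K\|\xi\|.$$

The two normal cone inequalities give $\Theta_\pi(w)-\Theta_\pi(\bar w)=O(\|\xi\|^2)$. Since $\mathcal C'$ is a cone, $2Q(\bar w)+\langle\pi,\bar w\rangle=0$, that is, $\langle\pi,\bar w\rangle=2\Theta_\pi(\bar w)$. Stationary points in the relative interior of the same face have the same value, so there are finitely many values $\omega=\Theta_\pi(\bar w)$. The last assertion follows by homogeneity. □

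Consider sequences $w^k=(u^k,v^k)\in\mathcal C$ satisfying

$$\begin{aligned}u^{k+1}&\in\operatorname{argmin}_u\big\{\Theta_{\pi^k}(u,v^k)+\tfrac12\|u-u^k\|^2\big\},\\ v^{k+1}&\in\operatorname{argmin}_v\big\{\Theta_{\pi^k}(u^{k+1},v)+\tfrac12\|v-v^k\|^2\big\}.\end{aligned}\tag{4.2}$$

In this subsection $\Delta_k=\|w^{k+1}-w^k\|$. For any $\pi'$, put $\epsilon=\|\pi^k-\pi'\|$. As in (2.4),

$$\Theta_{\pi'}(w^{k+1})+\tfrac14\Delta_k^2\le\Theta_{\pi'}(w^k)+\epsilon^2,\qquad\operatorname{dist}\big(0,\widehat\partial\Theta_{\pi'}(w^{k+1})\big)\lesssim\Delta_k+\epsilon.\tag{4.3}$$

**Lemma 4.2** (Polynomial forcing). *Let (4.2) hold with $\limsup\|w^k\|^{1/k}\le1$ and $\pi^k=p(k)+O(q^k)$. Suppose that $p$ is a polynomial of degree at most $m$, and let $\pi$ be its coefficient of $k^m$. If $\pi=0$ or $w^k=o(k^{m+1})$, then $w^k/k^m$ converges. For $m=0$ the convergence is geometric.*

*Proof.* Put $t_k=k^m$. Let $\epsilon_k=k^{m-1}$ if $m\ge1$, and $\epsilon_k=q^k$ if $m=0$.

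*Step 1: the limiting level.* If $\pi=0$, set $\omega=0$ and go to Step 2. Otherwise $\tilde w^k=w^k/t_k$ is $o(k)$. By homogeneity it satisfies (4.2) with forcing $\pi+o(1)$. Put $a_k=\Theta_\pi(\tilde w^k)$ and $\tilde\Delta_k=\|\tilde w^{k+1}-\tilde w^k\|$. Then
$$a_{k+1}\le a_k-\tfrac14\tilde\Delta_k^2+o(1).$$

By (4.3) and Lemma 4.1, if $k$ is large and $a_{k+1}$ is at least a fixed distance from $\Omega$, then $a_k-a_{k+1}$ is at least a fixed positive number. Each level outside $\Omega$ is therefore crossed upward only finitely often. So either $a_k\to\omega\in\Omega$, or $-a_k\gtrsim k$.

Lemma 4.1 for $\Theta_0$ gives $|a_{k+1}|\le K(1+\tilde\Delta_k^2)+o(k)$. In the second case this implies $|a_{k+1}|\lesssim\tilde\Delta_k^2\lesssim a_k-a_{k+1}$. Then $|a_k|$ grows geometrically, which is impossible.

Thus $a_k\to\omega$ and $\tilde\Delta_k\to0$. Since $\tilde w^k=o(k)$, also $Q(\tilde w^k)=o(k)$. It follows that $\Delta_k/t_k\to0$ and $\Theta_\pi(w^{k+1}/t_k)\to\omega$.

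*Step 2: the increments.* Apply (4.3) with $\pi'=t_k\pi$, and Lemma 4.1 at $w^{k+1}/t_k$. We obtain
$$|\Theta_{t_k\pi}(w^{k+1})-\omega t_k^2|\lesssim(\Delta_k+\epsilon_k)^2,\qquad|\langle\pi,w^{k+1}\rangle-2\omega t_k|\lesssim\Delta_k+\epsilon_k.$$
Let $e_k=\Theta_{t_k\pi}(w^k)-\omega t_k^2$. Since $t_{k+1}-t_k\lesssim\epsilon_k$, the second estimate gives
$$e_{k+1}=\Theta_{t_k\pi}(w^{k+1})-\omega t_k^2+O\big(\epsilon_k(\Delta_k+\epsilon_k)\big).$$
Consequently,
$$e_{k+1}+\tfrac18\Delta_k^2\le e_k+K\epsilon_k^2,\qquad|e_{k+1}|\lesssim\Delta_k^2+\epsilon_k^2.$$

For some $\beta\in(0,1)$ and a larger $K$, these give $e_{k+1}+\beta|e_{k+1}|\le e_k+K\epsilon_k^2$. As $e_k$ has subexponential growth,
$$e_{k+1}\le\frac{e_k+K\epsilon_k^2}{1+\beta},\qquad e_k\ge-K\sum_{j\ge0}(1-\beta)^j\epsilon_{k+j}^2.$$
If $m=0$, then $e_k$ and $\Delta_k$ decay geometrically, and we are done. If $m\ge1$, then $e_k=O(k^{2m-2})$ and $\Delta_k=O(k^{m-1})$. Hence $w^k=O(k^m)$ and $\Theta_\pi(w^k/k^m)=\omega+O(k^{-2})$.

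*Step 3: convergence for $m\ge1$.* The scheme (4.2) has the form (2.3). Here $J$ is bilinear, $F$ and $G$ include the linear terms given by $p(k)$, and the remainders are linear with coefficients $O(q^k)$.

Repeat the computation of Lemma 3.1 with $\rho(t)=t^m$. The rescaled sequence is bounded, the two proximal coefficients tend to $\frac12$, and $E_1,E_2$ are $O(q^k)$ on a fixed ball. Thus (3.4) holds with error $O(q^k)$.

On bounded subsets of $\mathcal C$ we have $W_k=\Theta_\pi+O(1/k)$. By Step 2, the values of $\varphi_k=k(W_k-\omega)$ along the rescaled sequence are bounded. Lemma 3.2 now gives convergence. □

### 4.2 Finite Identification of the Supports

**Proposition 4.1.** *Let (4.1) satisfy Assumption B, with $H,c,d$ analytic and $c,d$ positive near the limit. If $\tau=\limsup\|z^k-z^*\|^{1/k}<1$, the support of $z^k$ is eventually constant. If $\tau=0$, the sequence itself is eventually constant.*

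*Proof.* Discard the coordinates that are eventually zero. Among the others, let $\mathcal I$ be the set of those that vanish infinitely often, and put $\mathcal L=\{z:z_{\mathcal I}=0\}$. We must show that $\mathcal I=\emptyset$. Since $z^*\in\mathcal L$, we translate $z^*$ to the origin.

For large $k$, the sets $\mathcal K_i$ in (4.1) may be replaced by cones $\mathcal C_i$ defined as follows. The coordinates outside $\mathcal I$ are free. Those in $\mathcal I$ are nonnegative and subject to the remaining sparsity budget. Then $\mathcal C+\mathcal L=\mathcal C$, and we have the following property.

(†) Each coordinate of $x^{k+1}$ equals the corresponding coordinate of $U(z^k)$ for infinitely many $k$, and for all large $k$ if it is outside $\mathcal I$. The same holds for $y^{k+1}$ and $V(x^{k+1},y^k)$.

In particular, $\nabla H(0)=0$ on the retained coordinates. With $c,d$ denoting limiting values and $S,T,B$ restricted to these coordinates,
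$$U'(0)z=(Sx-By)/c,\qquad V'(0)z=(Ty-B^\top x)/d.$$

An *exponential polynomial* is a finite sum $\sum_j\sigma_j^kP_j(k)$ with polynomials $P_j$ and *bases* $\sigma_j\in(0,1)$. A sequence is *negligible* if it is $O(\sigma^k)$ for every $\sigma>0$.

*Step 1: improving an expansion.* Let $\zeta^k$ be an $\mathcal L$-valued exponential polynomial. Suppose that $\delta^k=z^k-\zeta^k$ satisfies $\limsup\|\delta^k\|^{1/k}\le\sigma$, where $0<\sigma<1$. We claim that some $\mathcal L$-valued polynomial $P$ satisfies

$$\limsup_k\|\delta^k-\sigma^kP(k)\|^{1/k}<\sigma.\tag{4.4}$$

By Taylor's formula, $U(z^k)-\zeta_x^{k+1}-U'(0)\delta^k$ is an exponential polynomial plus $O((q\sigma)^k)$. By (†), none of its bases exceeds $\sigma$. Arguing likewise for $V$, we get

$$\begin{aligned}\delta_x^{k+1}&\in P_{\mathcal C_1}\Big((S\delta_x^k-B\delta_y^k)/c+\sigma^k\big(p_1(k)+O(q^k)\big)\Big),\\ \delta_y^{k+1}&\in P_{\mathcal C_2}\Big((T\delta_y^k-B^\top\delta_x^{k+1})/d+\sigma^k\big(p_2(k)+O(q^k)\big)\Big).\end{aligned}\tag{4.5}$$

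The polynomials $p_1,p_2$ vanish unless $\sigma$ is a product of bases of $\zeta$. By (†), their degrees are at most $m$ whenever $\delta^k=o(k^{m+1}\sigma^k)$.

Put $w^k=(\sigma^{-k}\delta_x^k,\ \sigma^{-k-1/2}\delta_y^k)$. Expanding the squared distances in (4.5) gives (4.2), for the Euclidean structures defined by $S/\sqrt\sigma$ and $T/\sqrt\sigma$. The forcing is a fixed linear image of $(p_1,p_2)$ plus $O(q^k)$, and
$$Q(u,v)=u^\top Bv+\frac{u^\top(\sigma cI-S)u+v^\top(\sigma dI-T)v}{2\sqrt\sigma}.$$

Lemma 4.2 with $\pi=0$ shows that $w^k=o(k^{m+1})$ for some $m$. Whenever this bound holds, the same lemma shows that $w^k/k^m$ converges. The limit lies in $\mathcal L$, because each coordinate in $\mathcal I$ vanishes infinitely often. Add the corresponding multiple of $k^m\sigma^k$ to $\zeta^k$; the new $w^k$ is $o(k^m)$. Repeat until $m=0$, where the convergence is geometric. This proves (4.4).

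*Step 2: all orders.* Start with $\zeta=0$. Apply Step 1 repeatedly, each time with $\sigma$ equal to the exact root rate of the remainder, and stop if that rate is zero. We obtain rates $\sigma_1>\sigma_2>\cdots$ and nonzero polynomials $P_j$.

If $\sigma_j$ is not a product of earlier rates, then $p_1=p_2=0$ in (4.5). The coordinates outside $\mathcal I$ then show that $\sigma_j^kP_j(k)$ solves the linearized iteration on $\mathcal L$. So $\sigma_j$ is an eigenvalue of that iteration. All the $\sigma_j$ are thus products of finitely many numbers in $(0,1)$, and they tend to zero if the process does not stop.

Hence, for every $\sigma>0$, $z^k$ is an $\mathcal L$-valued exponential polynomial plus $O(\sigma^k)$. In particular, $z^k_{\mathcal I}$ is negligible.

Put $z^{k+1/2}=(x^{k+1},y^k)$. The $\mathcal I$-coordinates of $U(z^k)$ and $V(z^{k+1/2})$ also have expansions to all orders. By (†), each is negligible along a subsequence. Its expansion therefore vanishes, and it is negligible.

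*Step 3: negligible terms vanish.* Let $\mathfrak a$ be the ideal of analytic germs $h$ at $0$ for which $h(z^k)$ is negligible. Define $\mathfrak b$ in the same way using $z^{k+1/2}$. The ring of analytic germs is Noetherian, so both ideals are finitely generated. Let $N_k$ and $N_{k+1/2}$ be the sums of the absolute values of their generators at $z^k$ and $z^{k+1/2}$, respectively.

The map $\Phi(x,y)=(U(x,y),y)$ is an analytic diffeomorphism near $0$, and
$$z^{k+1/2}=\Phi(z^k)+(\mu^k,0),$$
where $\mu^k$ is negligible and supported in $\mathcal I$. Thus $h\in\mathfrak a$ implies $h\circ\Phi^{-1}\in\mathfrak b$. Applying this to the generators and to the coordinate functions $x_i$, $i\in\mathcal I$, gives

$$N_k\lesssim N_{k+1/2}+\|\mu^k\|,\qquad x_i^k=-c\,(S^{-1}\mu^k)_i+o(\|\mu^k\|)+O(N_{k+1/2}).\tag{4.6}$$

Write $\mu^k=\mu^k_+-\mu^k_-$. A negative entry of $\mu^k$ comes from a positive entry of $U(z^k)$ discarded by the projection. The remaining budget is at least one if the block meets $\mathcal I$, so this entry is at most some retained entry in $\mathcal I$. Hence $\|\mu^k_-\|\lesssim\|x^{k+1}_{\mathcal I}\|\lesssim N_{k+1/2}$. Since $x^k_{\mathcal I}\ge0$, (4.6) yields
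$$0\le\langle\mu^k_+,x^k\rangle=-c\,\langle\mu^k_+,S^{-1}\mu^k_+\rangle+o(\|\mu^k_+\|^2)+O\big(N_{k+1/2}\|\mu^k_+\|\big).$$

As $S$ is positive definite, $\|\mu^k\|\lesssim N_{k+1/2}$, and so $N_k\lesssim N_{k+1/2}$. The same argument for the second block gives $N_{k+1/2}\lesssim N_{k+1}$.

A negligible sequence with $N_k\lesssim N_{k+1}$ is eventually zero. Every element of $\mathfrak a$ therefore vanishes at $z^k$ for large $k$. This includes the coordinates in $\mathcal I$, so $\mathcal I=\emptyset$. If $\tau=0$, it includes all coordinates. □

The PALM-Sparse NMF algorithm of [3, Section 4.2] is (4.1) with
$$H(X,Y)=\tfrac12\|A-XY\|_F^2,\qquad c(Y)=\gamma_1\|YY^\top\|_F,\qquad d(X)=\gamma_2\|X^\top X\|_F,$$
where $\gamma_1,\gamma_2>1$. Ordinary NMF is the case in which $s_1$ and $s_2$ equal the numbers of entries of the factors.

**Theorem 4.1.** *Let $A$ be any matrix. Let $z^k=(X^k,Y^k)$ be a bounded PALM-Sparse NMF sequence with $\inf_k\min\{\|X^k\|_F,\|Y^k\|_F\}>0$. It converges to a critical point $z^*$, and exactly one of the following holds.*

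(i) *The sequence is eventually constant.*

(ii) *$z^k-z^*=\tau^k(\bar w+o(1))$ with $0<\tau<1$ and $\bar w\ne0$, and the supports of $X^k$ and $Y^k$ are eventually constant.*

(iii) *$z^k-z^*=k^{-\alpha}(\bar w+o(1))$ with $\alpha>0$ rational and $\bar w\ne0$.*

*Proof.* Convergence to a critical point under these hypotheses is [3, Theorem 4.1]. Both limiting factors are nonzero, so $c$ and $d$ are positive and analytic near the limit. Assumptions A and B hold. Combine Theorem 3.1 with Proposition 4.1. □

**Remark 4.1.** (i) The eventual support may be larger than that of $z^*$, since a positive entry may tend to zero.

(ii) Suppose that $H$ is quadratic and the steps in (4.1) are constant, as in sparse nonnegative least squares. Under Assumption B, Lemma 4.1 and (2.4) give $\psi_{k+1}\lesssim\psi_k-\psi_{k+1}$, so $\tau<1$. The support then always stabilizes, and the iteration is eventually affine.

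## 5 Appendix: Semi-algebraic Estimates

We use the following standard facts; see [2]. Semi-algebraic families of nonempty sets have semi-algebraic selections. Semi-algebraic sets have cell decompositions. In a semi-algebraic family of functions of one variable, each member is $C^1$ and monotone on the pieces of a partition of uniformly bounded size. Finally, one-variable germs have Puiseux expansions, which may be differentiated termwise.

We also use a chain rule. If $w(\cdot)$ and $\varphi\circ w$ are differentiable at $t$ and $\xi\in\widehat\partial\varphi(w(t))$, then

$$(\varphi\circ w)'(t)=\langle\xi,w'(t)\rangle.\tag{5.1}$$

This follows from the definition of a Fréchet subgradient, applied on both sides of $t$.

**Lemma 5.1** (Talweg estimate). *For a family as in Lemma 2.1, let*
$$m_s(e)=\inf\{\|\xi\|:\ \varphi_s(w)=e,\ \xi\in\widehat\partial\varphi_s(w)\},$$
*with $\inf\emptyset=\infty$. Then $\sup_s\int_{\mathbb R}de/m_s(e)<\infty$.*

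*Proof.* For $\eta>0$ and $m_s(e)<\infty$, select an admissible pair $(w,\xi)$ with $\|\xi\|\le m_s(e)+\eta$, semi-algebraically in $(s,\eta,e)$. By (5.1), $1\le(m_s(e)+\eta)\|\partial_ew\|$ for all but finitely many such $e$. The coordinates of $w$ are bounded and have a uniformly bounded number of monotone pieces. Hence $\int\|\partial_ew\|\,de$ is bounded independently of $s$ and $\eta$. Let $\eta\downarrow0$. □

*Proof of Lemma 2.1.* We treat values $p+e$ with $e>0$; the other side is identical. The function
$$m(e)=\lim_{s\downarrow0}\min\{1,m_s(p+e)\}$$
is semi-algebraic. By Lemma 5.1 and Fatou's lemma, $1/m$ is integrable near $0$. Its Puiseux expansion therefore gives $m(e)\ge2e^\theta$ for small $e$ and some $\theta\in[1/2,1)$.

The function
$$s_0(e)=\sup\{s<1:\ m_{s'}(p+e)\ge e^\theta\text{ for all }0<s'<s\}$$
is then positive and semi-algebraic. So $s_0(e)\ge e^N$ for some $N$ and all small $e$. If $s<e^N$, then $\|\xi\|\ge e^\theta$. Otherwise $e^\theta\le s^{\theta/N}$. □

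*Proof of Lemma 2.2.* (i) If the assertion fails, select pairs $(z(s),\xi(s))$ semi-algebraically with
$$\|z\|+\Psi(z)\le s,\qquad\|z\|\|\xi\|\le s\Psi(z).$$
Puiseux expansions give $\|z'\|=O(\|z\|/s)$ and $\Psi(z)/s=O((\Psi\circ z)')$. By (5.1), $\Psi(z)=O(\|z\|\|\xi\|)=O(s\Psi(z))$, a contradiction.

(ii) Let $Z$ be the semi-algebraic set of points $(t,e)=(\|z\|,\Psi(z))\in(0,1)^2$ arising from pairs with $\Psi(z)\ge\varepsilon\|z\|\|\xi\|$. Let $\varphi_t$ equal $\Psi(t\,\cdot)$ on the unit sphere and $+\infty$ elsewhere. Then $t\xi\in\widehat\partial\varphi_t(z/t)$, so $m_t(e)\le e/\varepsilon$ on $Z$. By Lemma 5.1, the integrals of $de/e$ over the fibers of $Z$ are uniformly bounded.

For small $t$, the set $Z$ is a finite union of graphs and of bands between graphs. The integral bound shows that the two boundaries of each band are positive and have bounded ratio. Each graph or boundary is asymptotic to a positive multiple of $t^l$ for some $l\in\mathbb Q$. These exponents form $L$. □

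*Proof of Lemma 2.3.* Select semi-algebraically a point $x(t)\in\Sigma_t$ farthest from $\Sigma_{t+1}$. Since $x(t+1)\in\Sigma_{t+1}$, the maximum is at most $\|x(t+1)-x(t)\|$. The curve $x$ is bounded, so its Puiseux expansion at infinity gives $x'(t)=O(t^{-1-\kappa})$. □
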